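# A fourth-root law for discrete time multiparameter optimal stopping problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $d\ge2$ independent Markov chains with finite state spaces and a reward with values in $[0,1]$, we compare the optimal value $S$ over tactics with the expected supremum $\varphi$ of the reward. We prove that $S\ge c(d,\epsilon)\,\varphi^{1+\epsilon}|E|^{-1/4-\epsilon}$ for every $\epsilon>0$, where $E$ is the product of the state spaces, and that the exponent $1/4$ cannot be lowered. A maximal inequality for nonnegative multi-excessive functions follows. For two chains and indicator rewards, the worst case is determined up to absolute constant factors.

**Keywords:** Bellman equation \* multi-excessive function \* maximal inequality \* submodular function \* tactic \* multiparameter optimal stopping problem

## 1 Introduction

Let $d\ge2$, and let $X^1,\dots,X^d$ be independent time homogeneous Markov chains with state spaces $E^i$ and transition operators $T^i$. Unless otherwise stated, the $E^i$ are finite. Put $E=E^1\times\dots\times E^d$ and
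$$X(z)=(X^1(z_1),\dots,X^d(z_d)),\qquad z\in\mathbf N^d .$$
We write $\{\mathcal F_z\}$ for the product of the natural filtrations and $e_1,\dots,e_d$ for the unit vectors. The symbols $\mathbf P$ and $\mathbf E$ refer to a fixed initial state $o=(o^1,\dots,o^d)$.

A *strategy* $\{\sigma_t\}$ starts at $\sigma_0=0$ and chooses each increment $\sigma_{t+1}-\sigma_t\in\{e_1,\dots,e_d\}$ as a function of the observations made so far. A *tactic* is a strategy together with a finite stopping time $\tau$ for these observations. It has *at most $r$ runs* if its path up to $\tau$ always consists of at most $r$ segments parallel to the axes. For a reward $g:E\to[0,\infty)$ define
$$S(x)=\sup_{(\sigma_t,\tau)}\mathbf E_x[g(X(\sigma_\tau))],\qquad \varphi(x)=\mathbf E_x\Big[\sup_z g(X(z))\Big].$$

Tactics go back to Krengel and Sucheston [7] and to Mandelbaum and Vanderbei [10]. A function $f$ is *multi-excessive* (*bi-excessive* if $d=2$) if $T^if\le f$ for all $i$. Backward induction and monotone convergence show, for every $d$, that $S$ is the smallest multi-excessive majorant of $g$ and solves the Bellman equation
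$$f=\max\{g,T^1f,\dots,T^df\}.\tag{1}$$

Tanaka [12] studies (1) for $d=2$ by successive approximation, upwards from $g$ and downwards from $\varphi$, following the one-parameter theory. With one parameter, $S$ and $\varphi$ are closely tied. They are equal when $g$ is an indicator, and $\varphi\le S-S\log S$ when $0\le g\le1$ (Hill and Kertz [5]).

With two parameters this tie is lost. Take two simple random walks on $\mathbf Z^3$ and let $g$ be the indicator of the diagonal. The paths meet at arbitrarily late pairs of times (Erdős and Taylor [3]), so $\varphi=1$ and $\limsup_zg(X(z))=1$. On the other hand the Green function $G$ gives the bi-excessive majorant $G(x-y)/G(0)$, which tends to $0$. In particular Theorem 2.1 (ii) of [12], according to which the value is unchanged when $\tau=\infty$ is admitted with reward $\limsup_z g(X(z))$, does not hold without a further assumption. We ask how much of the one-parameter comparison can be kept on a state space of given size.

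Let $g=1_A$, so that $\varphi$ is the probability that $X$ hits $A$. This probability is comparable to a capacity, by the work of Fitzsimmons and Salisbury [4], Salisbury [11] and Lyons, Peres and Schramm [9]. Those results do not say whether a tactic can reach $A$. A lower bound for $S$ amounts to a maximal inequality for nonnegative multi-excessive functions. Cairoli [2] proved the $L^p$ maximal inequality, $p>1$, for multiparameter martingales and showed that the weak $L^1$ inequality fails. The only general bound in terms of the state spaces that we know of is the elementary one obtained by summing over the states of all chains but one:
$$S\ge \varphi\,\max_i|E^i|/|E| .$$
For chains of equal size it loses the factor $|E|^{1-1/d}$.

We show that the correct exponent is $1/4$ for every $d\ge2$. For $0\le g\le1$ and $\epsilon>0$,
$$S\ \ge\ c(d,\epsilon)\,\varphi^{1+\epsilon}\,|E|^{-1/4-\epsilon}.\tag{2}$$
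For indicator rewards this is achieved by a tactic whose number of runs is bounded in terms of $d$ and $\epsilon$. The exponent $1/4$ cannot be lowered, and for even $d$ this remains true when all chains have the same size. For two chains with at most $n$ states each, $n\ge3$, and a set hit with probability at least $\alpha\le1/2$, the least possible value is of exact order
$$\frac{\alpha}{\sqrt{n\min\{n,\log(1/\alpha)\}}}.$$

Section 2 contains the deterministic lemma that produces the constant $1/4$. Section 3 proves (2), and Section 4 treats two chains and gives the examples.

## 2 Submodular functions and increasing routes

This section concerns functions on the lattice $I=\{0,\dots,K\}^d$. Put $\mathbf K=(K,\dots,K)$.

**Definition 2.1** *A function $F:I\to\mathbf R$ is submodular if $F(k+e_i)-F(k)$ is nonincreasing in $k_j$ whenever $j\ne i$.*

**Definition 2.2** *A segment $[k,k']$ is the set of lattice points from $k$ to $k'=k+je_i$, where $j\ge1$. Its drop is*
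$$\Delta(k,k')=F(k)-\min_{[k,k']}F .$$
*A route is a sequence of consecutive segments leading from $0$ to $\mathbf K$.*

Sums of drops of a function of one variable are used by Keleti and Shmerkin [6]. The proof below rests on the Lovász extension and Edmonds' greedy ordering, for which see Bach [1] in the setting of product lattices. We smooth the extension by one random shift in each coordinate direction.

**Lemma 2.1** *Let $F$ be submodular, with $F(0)=0$ and $|F|\le B$. Put*
$$\ell_i=F(Ke_i)+F(\mathbf K-Ke_i)-F(\mathbf K).$$
*For every integer $m\ge1$ there is a route with at most $d(m^2+1)$ segments whose drops sum to at most*
$$-\min F+\Big(\frac14+\frac1m\Big)\sum_i\ell_i+\frac{(d+1)B}{m}.\tag{3}$$

**Proof.** Let step $(i,c)$, $1\le c\le K$, raise the $i$-th coordinate from $c-1$ to $c$. The increment of $F$ at this step is largest when the other coordinates are $0$ and smallest when they are $K$. Denote the difference of these two values by $\ell_{i,c}$. Then $\sum_c\ell_{i,c}=\ell_i$.

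*Step 1: random routes.* Let
$$\Theta=\{\theta:\ m\ge\theta_{i,1}\ge\dots\ge\theta_{i,K}\ge0\ \text{ for all } i\}.$$
Given $\theta\in\Theta$ and $\xi\in\mathbf R^d$, perform the steps in decreasing order of $\theta_{i,c}+\xi_i$, breaking ties within one coordinate by increasing $c$. For fixed $\theta$ and almost every $\xi$ there are no other ties. Let $x_{i,c}(\theta,\xi)$ be the resulting increment of $F$ at step $(i,c)$.

Take $\xi$ uniform on $[0,1]^d$; in this proof $\mathbf E$ is the mean over $\xi$. Put $k_i(\lambda)=\#\{c:\theta_{i,c}+\xi_i>\lambda\}$. Since $F(k(\lambda))$ is the sum of the increments of the steps with $\theta_{i,c}+\xi_i>\lambda$,
$$H(\theta,\xi):=\int_0^{m+1}F(k(\lambda))\,d\lambda=\sum_{i,c}(\theta_{i,c}+\xi_i)\,x_{i,c}(\theta,\xi).\tag{4}$$
The integral is Lipschitz in $\theta$, uniformly in $\xi$. Fix a minimizer $\theta$ of $\mathbf EH(\cdot,\xi)$ on $\Theta$, and put
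$$\bar x_{i,c}=\mathbf E\,x_{i,c}(\theta,\xi),\qquad Y_i(c)=\sum_{j=1}^c\bar x_{i,j},\qquad y_i=\min_{0\le c\le K}Y_i(c).$$

*Step 2: consequences of minimality.* For almost every $\xi$, the order of the steps is constant on a neighbourhood of $\theta$ in $\Theta$. By (4) and dominated convergence, the derivative of $\mathbf EH$ at $\theta$ in the direction $\theta'-\theta$, for $\theta'\in\Theta$, is $\sum(\theta'_{i,c}-\theta_{i,c})\bar x_{i,c}$. Hence $\theta$ minimizes the linear form $\theta'\mapsto\sum\theta'_{i,c}\bar x_{i,c}$ on $\Theta$.

With the conventions $\theta'_{i,0}=m$ and $\theta'_{i,K+1}=0$,
$$\sum_{c=1}^K\theta'_{i,c}\bar x_{i,c}=\sum_{c=0}^K(\theta'_{i,c}-\theta'_{i,c+1})\,Y_i(c).$$
The coefficients on the right are arbitrary nonnegative numbers with sum $m$. Therefore
$$Y_i(c)=y_i\quad\text{whenever}\quad\theta_{i,c}>\theta_{i,c+1},\tag{5}$$
and $\sum\theta_{i,c}\bar x_{i,c}=m\sum_iy_i$. Submodularity gives $\sum_cx_{i,c}\le F(Ke_i)\le B$. Taking means in (4), we obtain $(m+1)\min F\le m\sum_iy_i+dB$, and so
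$$-\sum_iy_i\le-\min F+\frac{(d+1)B}{m}.\tag{6}$$

*Step 3: rounding.* Let $\tilde\theta_{i,c}=\lfloor m\theta_{i,c}\rfloor/m$ and $\tilde x_{i,c}=x_{i,c}(\tilde\theta,\xi)$. Rounding changes each difference $\theta_{j,c'}-\theta_{i,c}$ by less than $1/m$. So every step that precedes $(i,c)$ for $(\tilde\theta,\xi)$ also precedes it for $(\theta,\xi-e_i/m)$. By submodularity,
$$\tilde x_{i,c}\ge x_{i,c}(\theta,\xi-e_i/m).$$
The laws of $\xi$ and $\xi-e_i/m$ are at total variation distance $1/m$, whence $\mathbf E\tilde x_{i,c}\ge\bar x_{i,c}-\ell_{i,c}/m$. A random variable $Z$ with values in an interval of length $\ell$ satisfies $\mathbf E(\mathbf EZ-Z)^+\le\frac12\sqrt{\operatorname{Var}Z}\le\ell/4$. Thus
$$\mathbf E(\bar x_{i,c}-\tilde x_{i,c})^+\le\Big(\frac14+\frac1m\Big)\ell_{i,c}.\tag{7}$$

The steps in coordinate $i$ that share one value of $\tilde\theta_{i,c}$ are performed consecutively. Take these groups as the segments of a route; there are at most $d(m^2+1)$ of them. The drop of the segment formed by the steps $(i,j)$, $b<j\le b'$, is
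$$\max_{b\le c\le b'}\Big(-\sum_{b<j\le c}\tilde x_{i,j}\Big)\le Y_i(b)-y_i+\sum_{b<j\le b'}(\bar x_{i,j}-\tilde x_{i,j})^+ .$$
If $b=0$, then $Y_i(b)-y_i=-y_i$. If $b>0$, then $\theta_{i,b}>\theta_{i,b+1}$, and $Y_i(b)-y_i=0$ by (5). By (6) and (7), the mean of the sum of the drops is at most (3). Some value of $\xi$ therefore gives the required route. □

## 3 Lower bounds for the optimal value function

In this section we attach to a set $A\subset E$ a submodular function whose routes can be turned into tactics.

In Lemmas 3.1–3.4 each chain is killed independently at every step with a fixed positive probability. The Green functions $G^i$ are then finite and the lifetimes have all moments. Sums and suprema over time extend over the lifetimes only. We assume that every state of $E^i$ can be reached from $o^i$, and we let $\alpha>0$ be the probability that the killed process hits $A$.

The first lemma is a form of the converse to the second moment method of [4], [11] and [9, Theorem 3.1]. We need weights that do not depend on time, and include a proof.

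**Lemma 3.1** *There is a function $a:E\to[0,\infty)$, vanishing off $A$, such that $L=\sum_za(X(z))$ satisfies $\mathbf EL=1$ and $\mathbf EL^2\le16^d/\alpha$.*

**Proof.** First consider a single chain $X$. Let $b_t\ge0$ be functions of its whole trajectory, with $R=\sum_tb_t$ square integrable. Put
$$\bar b(x)=\frac{1}{G(o,x)}\mathbf E\sum_tb_t1_{\{X(t)=x\}},\qquad\bar R=\sum_t\bar b(X(t)),\qquad V(x)=\mathbf E_x\bar R .$$
Then $\mathbf E\bar R=\mathbf ER$, the variable $\bar R$ is square integrable, and $V(X(t))\le\mathbf E[\bar R\mid\mathcal F_t]$. By the Markov property and Doob's inequality,
$$\mathbf E\bar R^2\le2\mathbf E\sum_t\bar b(X(t))V(X(t))=2\mathbf E\sum_tb_tV(X(t))\le4\|R\|_2\|\bar R\|_2 .$$
Hence $\|\bar R\|_2\le4\|R\|_2$.

For $d$ chains, let $b_z$ be the indicator that $z$ is the lexicographically first point with $X(z)\in A$. The sum $\sum_zb_z$ has mean $\alpha$ and $L^2$ norm $\sqrt\alpha$. Apply the linear operation $b_t\mapsto\bar b(X(t))$ in each coordinate in turn, holding the other trajectories and time indices fixed. It commutes with summation over those indices. So each application preserves the mean of the total sum and multiplies its norm by at most $4$. The final field is a function of $X(z)$ alone that vanishes off $A$. Divide it by $\alpha$. □

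A *path* of $X^i$ is a finite sequence $w$ of states, starting at $o^i$, such that the trajectory begins with $w$ with probability $p(w)>0$. Its last state is $\operatorname{end}(w)$. For a tuple $\gamma=(\gamma^1,\dots,\gamma^d)$ of paths put $p(\gamma)=\prod_ip(\gamma^i)$ and define $\operatorname{end}(\gamma)\in E$ coordinatewise. We write $u\preceq\gamma$ if each $u^i$ is an initial piece of $\gamma^i$, and $\gamma^{-i}$ for $\gamma$ without its $i$-th entry.

**Definition 3.1** *A path is fresh if its last state occurs in it only once. Its rank is the number of its distinct states minus one.*

A path of rank $r$ has exactly one fresh initial piece of each rank $0,\dots,r$. The sum of $p(w)$ over the fresh paths of $X^i$ ending at $x$ is the probability $h^i(x)$ that $X^i$ visits $x$. Let $\Pi$ be the set of tuples of fresh paths. Then
$$\sum_{u\in\Pi}p(u)\le|E|.\tag{8}$$

**Lemma 3.2** *Put $D=2\cdot32^d/\alpha$. There is a probability $\nu$ on $\{\gamma\in\Pi:\operatorname{end}(\gamma)\in A\}$ with the following properties.*

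(i) *With $\nu$-probability at least $1/2$, every $u\preceq\gamma$ satisfies $\nu\{\gamma':u\preceq\gamma'\}\le Dp(u)$.*

(ii) *For each $i$ there is a probability $\pi^i$ on the fresh paths of $X^i$ such that $\nu(\gamma)\le|E^i|\,\pi^i(\gamma^i)\,\nu^{-i}(\gamma^{-i})$, where $\nu^{-i}$ is the law of $\gamma^{-i}$.*

**Proof.** By Lemma 3.1, $\hat\nu(\gamma)=p(\gamma)a(\operatorname{end}(\gamma))$ is a probability on all tuples of paths. With $U(x)=\mathbf E_xL$,
$$\hat\nu\{\gamma:u\preceq\gamma\}=p(u)\,U(\operatorname{end}(u)).$$
We have $U(X(z))\le\mathbf E[L\mid\mathcal F_z]$. Cairoli's inequality [2] states that $\|\sup_z\mathbf E[L\mid\mathcal F_z]\|_2\le2^d\|L\|_2$ for a product filtration. Consequently
$$\sum_\gamma\hat\nu(\gamma)\max_{u\preceq\gamma}U(\operatorname{end}(u))\le\mathbf E\Big[L\sup_zU(X(z))\Big]\le2^d\,\mathbf EL^2\le D/2 .$$
By Markov's inequality, (i) holds for $\hat\nu$.

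Cut each $\gamma^i$ at its first visit to $\operatorname{end}(\gamma^i)$, and let $\nu$ be the image of $\hat\nu$. Every initial piece of the cut tuple is an initial piece of the original one. In particular $\nu\{\gamma:u\preceq\gamma\}\le\hat\nu\{\gamma:u\preceq\gamma\}$, and (i) passes to $\nu$.

For $\gamma\in\Pi$ with $\operatorname{end}(\gamma)=x$ we have $\nu(\gamma)=p(\gamma)a(x)\prod_jG^j(x^j,x^j)$. So, given $\gamma^{-i}$ and $x^i$, the path $\gamma^i$ has law $p(\cdot)/h^i(x^i)$ on the fresh paths ending at $x^i$. This gives (ii) with $\pi^i(w)=p(w)/\big(|E^i|\,h^i(\operatorname{end}(w))\big)$. □

Fix an integer $K\ge1$ and put $M=1+\lfloor|E|^{1/K}\rfloor$. Every rank can be written with $K$ digits in base $M$. For a fresh path $w$ and $0\le c\le K$, keep the first $c$ digits of its rank and replace the others by zeros. Let $[w]_c$ be the fresh initial piece of $w$ with the resulting rank. Thus $[w]_0$ is the trivial path, $[w]_K=w$, and $[[w]_c]_b=[w]_b$ for $b\le c$. For $\gamma\in\Pi$ and $k\in I$ put
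$$[\gamma]_k=([\gamma^1]_{k_1},\dots,[\gamma^d]_{k_d}).$$
Finally set
$$J=(K+1)^d,\qquad\eta=\tfrac18\big(1+\log_2(4JD|E|)\big)^{-J},\qquad\kappa=4J/\eta .\tag{9}$$

The next lemma uses the familiar device of making a measure uniform at finitely many scales by pigeonholing (compare [6]).

**Lemma 3.3** *There are a finite set $\Gamma\subset\Pi$ of tuples ending in $A$, a probability $\mu$ with support $\Gamma$, and a submodular function $F$ on $I$ with $F(0)=0$, which satisfy the following. Here $\mu_k$ is the law of $[\gamma]_k$ under $\mu$, and $\Gamma_k$ is its support.*

(i) *$\kappa^{-1}\le e^{F(k)}\mu_k(u)/p(u)\le\kappa$ for all $k\in I$ and $u\in\Gamma_k$.*

(ii) *$-\log(\kappa D)\le F\le\log(\kappa^2|E|)$.*

(iii) *The numbers $\ell_i$ of Lemma 2.1 satisfy $\ell_i\le\log(\kappa|E^i|)$.*

**Proof.** Let $C_k(u)=\{\gamma:[\gamma]_k=u\}$ and $\rho_k(\gamma)=\nu(C_k([\gamma]_k))/p([\gamma]_k)$. By Lemma 3.2 (i), all the $\rho_k$ are at most $D$ with $\nu$-probability at least $1/2$. By (8), for each $k$,
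$$\nu\{\rho_k<1/(4J|E|)\}\le1/(4J).$$
So, with probability at least $1/4$, all $J$ of the $\rho_k$ lie in $[1/(4J|E|),D]$. Divide this interval dyadically. We find numbers $r_k$ in it and a finite subset $\Gamma^0$ of the support of $\nu$ such that $\nu(\Gamma^0)\ge\eta$ and $r_k\le\rho_k\le2r_k$ on $\Gamma^0$ for all $k$.

Starting from $\Gamma^0$, repeat the following operation as long as possible. If the current set meets some $C_k(u)$ in a nonempty set of measure less than $\frac{\eta}{2J}\nu(C_k(u))$, delete that intersection. Each pair $(k,u)$ is used at most once, so the deleted mass is at most $\eta/2$. Let $\Gamma$ be what remains, and $\mu=\nu(\cdot\mid\Gamma)$. Then $\nu(\Gamma)\ge\eta/2$ and
$$\frac{2r_k}{\kappa\,\nu(\Gamma)}\le\frac{\mu_k(u)}{p(u)}\le\frac{2r_k}{\nu(\Gamma)},\qquad u\in\Gamma_k.\tag{10}$$

Define
$$F(k)=\sum_{u\in\Gamma_k}\mu_k(u)\log\frac{p(u)}{\mu_k(u)} .$$
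Then $F(0)=0$, and $e^{-F(k)}$ lies between the two bounds in (10). These have ratio $\kappa$ and belong to $[1/(\kappa^2|E|),\kappa D]$. This proves (i) and (ii).

The function $F(k)$ is the Shannon entropy of $[\gamma]_k$ plus a sum of functions of the single coordinates $k_i$. Up to a term depending only on $k_i$, the increment $F(k+e_i)-F(k)$ is therefore the conditional entropy of $[\gamma^i]_{k_i+1}$ given $[\gamma]_k$. Increasing $k_j$, $j\neq i$, refines the conditioning, so $F$ is submodular.

Moreover $\ell_i$ is the mutual information of $\gamma^i$ and $\gamma^{-i}$ under $\mu$. It is at most the relative entropy of $\mu$ with respect to any product probability. Lemma 3.2 (ii) gives $\mu\le\kappa|E^i|\,\pi^i\otimes\nu^{-i}$, and (iii) follows. □

**Lemma 3.4** *Let $[k,k']$ be a segment in direction $i$ and let $u\in\Gamma_k$. Given that the trajectory of $X^i$ begins with $u^i$, the probability that it begins with an extension $w$ of $u^i$ satisfying $(w,u^{-i})\in\Gamma_{k'}$ is at least*
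$$\frac{e^{-\Delta(k,k')}}{KM\kappa^4}.$$
*The extension $w=u^i$ is allowed.*

**Proof.** Put $b=k_i$ and $b'=k'_i$. For $b\le c\le b'$ let $k(c)$ be the point of the segment with $i$-th coordinate $c$, and let
$$\mathcal W_c=\{w:\ (w,u^{-i})\in\Gamma_{k(c)},\ [w]_b=u^i\}.$$
Then $\mathcal W_b=\{u^i\}$, and $w'\in\mathcal W_{b'}$ implies $[w']_c\in\mathcal W_c$. For $w\in\mathcal W_c$ put
$$N_c(w)=\sum_{w'\in\mathcal W_{b'},\ [w']_c=w}\frac{p(w')}{p(w)} .$$
The masses $\mu_{k'}(w',u^{-i})$ of the paths in this sum add up to $\mu_{k(c)}(w,u^{-i})$. By Lemma 3.3 (i),
$$\kappa^{-2}e^{F(k')-F(k(c))}\le N_c(w)\le\kappa^2e^{F(k')-F(k(c))}.\tag{11}$$
In particular $N_c(w)\le N^*$, where $N^*=\kappa^2\exp\big(F(k')-\min_{[k,k']}F\big)\ge1$.

Condition on the trajectory beginning with $u^i$, and let $Z$ be the number of its initial pieces that belong to $\mathcal W_{b'}$. By (11),
$$\mathbf EZ=N_b(u^i)\ge\kappa^{-2}e^{F(k')-F(k)}.\tag{12}$$

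Condition further on the shortest such piece being $w_0$, of rank $r_0$. When this event is nonempty, it is just the event that the trajectory begins with $w_0$. Any longer initial piece $w'\in\mathcal W_{b'}$ has a rank $r'>r_0$. Let $c$ be the position of the first digit at which $r'$ and $r_0$ differ. Then $b<c\le b'$. The rank $r$ of $[w']_c$ has the same first $c-1$ digits as $r_0$, a larger $c$-th digit, and zeros afterwards. Hence $r>r_0$, so that $[w']_c$ extends $w_0$, and there are at most $K(M-1)$ possible pairs $(c,r)$.

For a fixed pair $(c,r)$, the conditional expected number of such $w'$ is at most
$$\sum_w\frac{p(w)}{p(w_0)}N_c(w),$$
where $w$ ranges over the members of $\mathcal W_c$ of rank $r$ that extend $w_0$. A trajectory has at most one fresh initial piece of rank $r$, so this sum is at most $N^*$. Therefore
$$\mathbf E[Z\mid Z>0]\le1+K(M-1)N^*\le KMN^* .$$
Dividing (12) by this bound gives the assertion. □

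We now return to chains without killing.

**THEOREM 3.1** *For $d\ge2$ and $\epsilon>0$ there are $c=c(d,\epsilon)>0$ and an integer $r=r(d,\epsilon)$ with the following property. For any $d$ independent finite Markov chains and any $A\subset E$, some tactic with at most $r$ runs satisfies*
$$\mathbf P(X(\sigma_\tau)\in A)\ \ge\ c\,|E|^{-1/4-\epsilon}\ \mathbf P(X(z)\in A\text{ for some }z)^{1+\epsilon}.$$

**Proof.** We may discard unreachable states and assume that the hitting probability is positive. Kill the chains at a rate so small that the new hitting probability $\alpha$ is at least half of the old one. Fix an integer $m\ge2(3d+2)/\epsilon$, and put $K=m^3$ and $r=d(m^2+1)$. Take $\Gamma$ and $F$ from Lemma 3.3. Let
$$0=k^0,k^1,\dots,k^s=\mathbf K,\qquad s\le r,$$
be the endpoints of the segments of the route given by Lemma 2.1, with $B=\log(\kappa^2D|E|)$.

The tactic has $s$ stages. Before stage $j$, the tuple of paths observed so far is some $u\in\Gamma_{k^{j-1}}$; initially it is the tuple of trivial paths. Let $i$ be the direction of $[k^{j-1},k^j]$. Run $X^i$ until the observed tuple belongs to $\Gamma_{k^j}$, and give up as soon as this has become impossible. Since $\Gamma$ is finite, the duration is bounded. If all stages succeed, the tactic stops in $A$.

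The rule is a function of the observed paths. So the event that stage $j$ starts from $u$, if it is nonempty, is the event that the trajectories begin with $u$. By Lemma 3.4, the success probability $q$ for the killed chains satisfies
$$\log\frac1q\le\sum_{j=1}^s\Delta(k^{j-1},k^j)+r\log(KM\kappa^4).$$
Removing the killing can only increase the success probability of this rule. By Lemmas 2.1 and 3.3,
$$\sum_{j=1}^s\Delta(k^{j-1},k^j)\le\log(\kappa D)+\Big(\frac14+\frac1m\Big)\log(\kappa^d|E|)+\frac{d+1}m\log(\kappa^2D|E|).$$

Put $W=\log(|E|/\alpha)\ge0$. By (9), $\log\kappa\le C_1\log(2+W)$, where the constants $C_j$ depend only on $d$ and $m$. Also $\log M\le\log2+W/K$ and $r/K\le2d/m$. Collecting terms,
$$\log\frac1q\le\log\frac1\alpha+\frac14\log|E|+\frac{3d+2}m\,W+C_2\log(2+W).$$
The last two terms together are at most $\epsilon W+C(d,\epsilon)$, which proves the theorem. □

**THEOREM 3.2** *Let $d\ge2$, let the state spaces be finite, and let $\epsilon>0$.*

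(i) *For $0<p<1$, every nonnegative multi-excessive function $f$ satisfies*
$$\Big(\mathbf E\sup_zf(X(z))^p\Big)^{1/p}\le C(d,p,\epsilon)\,|E|^{1/4+\epsilon}f(o).$$

(ii) *The inequality* (2) *holds for every reward $g:E\to[0,1]$.*

**Proof.** (i) Choose $0<\delta\le\epsilon$ with $p<1/(1+\delta)$. For $\lambda>0$, the function $f/\lambda$ is a multi-excessive majorant of $1_{\{f\ge\lambda\}}$. Theorem 3.1 gives
$$\mathbf P\Big(\sup_zf(X(z))\ge\lambda\Big)\le\min\Big\{1,\Big(\frac{|E|^{1/4+\delta}f(o)}{c(d,\delta)\,\lambda}\Big)^{1/(1+\delta)}\Big\}.$$
Integrate against $p\lambda^{p-1}d\lambda$.

(ii) Take $p=1/(1+\epsilon)$. Since $g\le g^p\le S^p$, we have $\varphi(o)\le\mathbf E\sup_zS(X(z))^p$. Apply (i) to $f=S$. □

**Remark 3.1** *For countable state spaces and $g=1_A$ with $A$ finite,* (2) *holds with $|E|$ replaced by $\prod_i(|A^i|+2)$, where $A^i$ is the $i$-th projection of $A$. Indeed, observe $X^i$ at its visits to $A^i\cup\{o^i\}$ and send it to a cemetery after the last one. This preserves $\varphi(o)$. The restriction of $S$, taken to be $0$ when a coordinate is at its cemetery, is multi-excessive for the new chains.*

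## 4 Two chains and sharpness of the bounds

In this section we determine the worst case for two chains, and deduce that the exponent in Section 3 is the best possible. Throughout, $g=1_A$, and $S,\varphi$ stand for $S(o),\varphi(o)$.

**Lemma 4.1** *Let $d=2$, $|E^1|\le n$ and $\varphi>0$. Then*
$$S\ge\max\Big\{\frac\varphi n,\ \frac{\varphi}{\sqrt{32\,n\,(7+\log_2(1/\varphi))}}\Big\}.$$

**Proof.** For $x\in E^1$ let $h(x)$ be the probability that $X^1$ visits $x$, and $u(x)$ the probability that $X^2$ hits $A_x=\{y:(x,y)\in A\}$. For a nonempty $B\subset E^1$, let $c_1(B)$ be the probability that $X^1$ hits $B$, and $c_2(B)$ the probability that $X^2$ hits $\bigcup_{x\in B}A_x$. Let $\psi(B)$ be the probability that $X$ hits $A\cap(B\times E^2)$. By independence, and by running the two chains one after the other in either order,
$$\psi(B)\le c_1(B)c_2(B),\qquad c_1(B)\min_Bu\le S,\qquad c_2(B)\min_Bh\le S.\tag{13}$$
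In particular $\psi(\{x\})\le h(x)u(x)\le S$, so $\varphi\le nS$.

For the second bound we may assume $nS^2\le\varphi^2$. Put $\lambda=4S/\varphi$ and $t=\varphi/(4n)$. By (13) and subadditivity, each of the sets $\{u\ge\lambda\}$, $\{h\ge\lambda\}$ and $\{hu\le t\}$ has $\psi\le\varphi/4$. The set of remaining states therefore has $\psi\ge\varphi/4$, and on it $t/\lambda<u<\lambda$. Divide it into the classes $\lambda2^{-j}\le u<\lambda2^{1-j}$, $j\ge1$. Their number is at most
$$\lceil\log_2(\lambda^2/t)\rceil=\lceil\log_2(64nS^2/\varphi^3)\rceil\le7+\log_2(1/\varphi).$$
On each nonempty class $B$ we have $\min_Bh\cdot\min_Bu\ge t/2$, so $\psi(B)\le2S^2/t$ by (13). Hence $\varphi/4\le(7+\log_2(1/\varphi))\,8nS^2/\varphi$, as required. □

**Lemma 4.2** *Let $l,m\ge1$ be integers and $0<\rho\le1$. There are two chains with $lm^2+2$ states each and a set $A$ such that*
$$S\le\rho^{\,l+1}/m,\qquad\varphi\ge\tfrac12\,l\,(1-\rho)\rho^{\,l+1}.$$
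*If $l=\rho=1$, then moreover $\varphi\ge1/2$.*

**Proof.** Both chains have the state space $\{o,\partial\}\cup(\{1,\dots,lm\}\times\{1,\dots,m\})$. The initial state $o$ forms layer $0$, and the states $(s,b)$ form layer $s$. From layer $s<lm$ the chain moves to a uniformly chosen state of layer $s+1$. If $m$ divides $s$, however, it makes this move only with probability $\rho$, and otherwise goes to the absorbing state $\partial$. From layer $lm$ it goes to $\partial$. Let
$$A=\{((s,b),(t,b')):\ s+t=lm+1,\ b=b'\}.$$

On pairs of states in layers $s,t$ with $s+t\le lm$, put
$$f=\frac1m\,\rho^{\,l+1-\lceil s/m\rceil-\lceil t/m\rceil},$$
and put $f=1_A$ on all other pairs. If $s+t<lm$, then $T^1f=f$. If $s+t=lm$, then $f$ equals $\rho/m$ when $m$ divides $s$ and $1/m$ otherwise, and in both cases $T^1f\le f$. At all other pairs $T^1f=0$. By symmetry $f$ is a bi-excessive majorant of $1_A$, so $S\le\rho^{\,l+1}/m$.

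Call the layers $(j-1)m+1,\dots,jm$ the $j$-th block. For $1\le j\le l$ consider the event that block $j$ is the last one entered by $X^1$ and that $X^2$ enters block $l+1-j$. These events are disjoint, and each has probability at least $(1-\rho)\rho^{\,l+1}$. Given one of them, the two blocks contain $m$ pairs of layers with $s+t=lm+1$. At each pair the labels agree with probability $1/m$, independently. So $A$ is hit with conditional probability at least $1-(1-1/m)^m\ge1/2$. If $l=\rho=1$, both chains enter the only block surely, and $\varphi\ge1/2$. □

**THEOREM 4.1** *For $n\ge3$ and $0<\alpha\le1/2$, let $s(n,\alpha)$ be the infimum of $S$ over all pairs of chains with at most $n$ states each and all sets $A$ with $\varphi\ge\alpha$. Put $\Lambda=\min\{n,\log_2(1/\alpha)\}$. Then*
$$\frac{\alpha}{16\sqrt{n\Lambda}}\le s(n,\alpha)\le\frac{111\,\alpha}{\sqrt{n\Lambda}} .$$

**Proof.** The bounds of Lemma 4.1 increase with $\varphi$, and $7+\log_2(1/\alpha)\le8\log_2(1/\alpha)$. This gives the left inequality.

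Suppose that $\alpha\le1/16$. Put
$$l=\min\{n-2,\lfloor\log_2(1/\alpha)\rfloor-3\},\qquad m=\big\lfloor\sqrt{(n-2)/l}\big\rfloor .$$
Then $l\ge\Lambda/5$ and $m\ge\frac12\sqrt{n/(3l)}$. Since $l\,2^{-l-3}\ge\alpha$, there is $\rho\le1/2$ with $l\rho^{\,l+1}/4=\alpha$. Lemma 4.2 gives $\varphi\ge\alpha$ and
$$S\le\frac{4\alpha}{lm}\le\frac{8\sqrt{15}\,\alpha}{\sqrt{n\Lambda}} .$$

If $\alpha>1/16$, take $l=\rho=1$ and $m=\lfloor\sqrt{n-2}\rfloor$. Then $\varphi\ge1/2$ and, as $\Lambda<4$, we get $S\le2\sqrt{3/n}\le64\sqrt3\,\alpha/\sqrt{n\Lambda}$. □

**Corollary 4.1** *Let $d\ge2$.*

(i) *The exponent $1/4$ in Theorems 3.1 and 3.2 cannot be replaced by a smaller number. For even $d$ this is so even among chains of equal size.*

(ii) *For $\epsilon<1/4$, the factor $\varphi^{1+\epsilon}$ in* (2) *cannot be replaced by $\varphi$, and Theorem 3.2* (i) *fails for $p=1$.*

**Proof.** (i) Take $l=\rho=1$ in Lemma 4.2 and add $d-2$ chains with one state. Then $|E|=(m^2+2)^2$, $\varphi\ge1/2$ and $S\le\sqrt3\,|E|^{-1/4}$. Let $m\to\infty$; for Theorem 3.2 (i), use the value function as $f$.

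For even $d$, take $d/2$ independent copies of this pair and the product of their target sets. The product of their majorants is multi-excessive. Hence $\varphi\ge2^{-d/2}$ and $S\le m^{-d/2}\le3^{d/4}|E|^{-1/4}$.

(ii) Take $m=1$ and $\rho=1/2$, and again add chains with one state. Then $|E|=(l+2)^2$ and $\varphi/S\ge l/4$. □

**Remark 4.1** *For odd $d$, if the size is measured by $n=\max_i|E^i|$ instead of $|E|$, these results place the worst-case exponent of $n$ between $(d-1)/4$ and $d/4$. We have not determined it. Nor do we know whether the factor $|E|^{-\epsilon}$ in* (2) *can be removed when $d\ge3$.*

The tactics in Lemma 4.1 never return to a chain they have left. The last example shows that such tactics do not suffice for Theorem 3.1.

**Proposition 4.1** *For $d=5$ there are examples with $|E|$ arbitrarily large in which $S=\varphi=1$, while every tactic that never returns to a chain it has left stops in $A$ with probability $O(|E|^{-9/35})$. Note that $9/35>1/4$.*

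**Proof.** Let $q\ge5$ be prime. At its first step, $X^i$ draws a uniformly distributed polynomial $P_i$ of degree at most $2$ over $\mathbf F_q$. From then on its state is $(P_i,v_i)$, where $v_i=(v_{ij})_{j\ne i}$ runs through $\mathbf F_q^4$ in a fixed cyclic order. Thus $|E|=(q^7+1)^5$. Let $A$ be the set where $v_{ij}=P_j(i)$ for all $i\ne j$.

A tactic that first observes all the polynomials and then adjusts the $v_i$ reaches $A$ surely. Now consider a tactic that never returns to a chain. To succeed it must start all five. When it starts $X^j$ after leaving $k$ other chains, $P_j$ is independent of the past and must take prescribed values at $k$ distinct points. This has probability at most $q^{-\min\{k,3\}}$. The probability of success is therefore at most $q^{-(0+1+2+3+3)}=q^{-9}$. □
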